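\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label={\rm(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\FT}{\mathcal F(T)}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\sd}{\partial}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\usum}{\overline{\sum}}
\DeclareMathOperator{\diam}{diam}

\title{Multiplier and Sum Rules for Infinite Sums of Functions\\ without Uniform Lower Semicontinuity}
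\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fuzzy multiplier rule of Hantoute, Kruger and L\'opez for an infinite sum of functions assumes that the collection is uniformly lower semicontinuous. We show that, in any Banach space, a first-order form of this condition is needed only along a cone determined by the subgradients of the remote terms. In finite dimensions, the weaker condition holds automatically at a local minimum if the negative parts of the terms are pointwise summable and tend to zero uniformly. In particular, the fuzzy sum rule holds there for every pointwise absolutely convergent series of equicontinuous functions. In Hilbert spaces, it holds whenever the terms have square summable Lipschitz constants. Convex examples show that these decay requirements are optimal.
\end{abstract}

\noindent\textbf{Keywords:} decoupling, multiplier rule, infinite sum, fuzzy calculus, qualification condition.

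\section{Introduction}

Fuzzy subdifferential rules for a sum are usually proved by giving each summand its own variable and forcing the variables together. This \emph{decoupling} method goes back to Borwein and Ioffe \cite{BI}, Borwein and Zhu \cite{BZ96} and Lassonde \cite{Las}; see also \cite{BZ05,FKM}. It needs a qualification condition ensuring that the infimum does not drop when the variables are separated.

Hantoute, Kruger and L\'opez \cite{HKL} carried the method over to an arbitrary collection of functions $f_t\colon X\to\R\cup\{+\infty\}$ $(t\in T)$ on a Banach space. Let $\FT$ be the family of finite subsets of $T$, directed by inclusion. The \emph{upper sum} of the collection is
\[
F(x):=\usum_{t\in T}f_t(x):=\limsup_{S\uparrow T}\sum_{t\in S}f_t(x),
\]
where $S$ runs over $\FT$. Suppose that $F(\bx)$ is finite, $\bx$ minimizes $F$ on a ball $B_\delta(\bx)$, and each $f_t$ is lower semicontinuous and bounded from below on this ball. \emph{Uniform lower semicontinuity} on the ball then means that
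\begin{equation}\label{ULS}
F(\bx)\le\liminf_{S\uparrow T}\ \liminf_{\substack{\diam\{x_t\}_{t\in S}\to0\\ x_t\in B_\delta(\bx)}}\ \sum_{t\in S}f_t(x_t).
\end{equation}
The main result of that paper, \cite[Theorem~3.1]{HKL}, derives from \eqref{ULS} the following \emph{multiplier rule}: for any $\eps>0$ and $S_0\in\FT$, there are a finite $S\supset S_0$ and points $x_t\in B_\eps(\bx)$ $(t\in S)$ with
\begin{equation}\label{MR}
\sum_{t\in S}\big(f_t(x_t)-f_t(\bx)\big)<\eps,\qquad 0\in\sum_{t\in S}\sd f_t(x_t)+\eps\B^*.
\end{equation}
Here $X$ is Asplund and $\sd$ is the Fr\'echet subdifferential. In a general Banach space the rule holds for Clarke subdifferentials, with $\le0$ in the first relation. By \cite[Theorem~4.1]{HKL}, it suffices to have \eqref{ULS} on all smaller balls centred at $\bx$ (\emph{quasiuniform} lower semicontinuity).

For finite $T$, the last condition is automatic in finite dimensions. For infinite $T$, it requires a lower bound on all large partial sums, uniformly in $x$, and it can fail for smooth $1$-Lipschitz functions on the line (Example~\ref{E:smooth}). Compactness restores it when the \emph{depths}
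\[
\eta_t:=f_t(\bx)-\inf_{B_\delta(\bx)}f_t\qquad(t\in T)
\]
are summable; cf.\ \cite[Proposition~2.2]{HKL2}. The other nonconvex rule closest to our subject is due to Correa, Hantoute and P\'erez-Aros \cite[Theorem~3.5 and Corollary~3.7]{CHP}. For series, it uses a summable smooth minorant with summable Lipschitz constants, so the depths are again summable. For convex series see, e.g., \cite{LN,VZ}.

Our starting point is that \eqref{MR} does not tie the points $x_t$ to each other and allows $S$ to be enlarged. An error in a sum of subgradients can therefore be cancelled afterwards by subgradients of unused terms. The functionals that always remain available for this purpose form a set $K\subset X^*$, which we call the \emph{residual set}. We prove the following.

\begin{enumerate}
\item In any Banach space, \eqref{ULS} can be replaced by a first-order condition along any closed convex cone whose polar lies in $K$ (Theorem~\ref{T:main}). Taking the whole space as the cone, one recovers \cite[Theorems~3.1 and~4.1]{HKL}.
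\item In finite dimensions, the new condition is automatic at a local minimum if $\eta_t\to0$ and the negative parts of the terms are summable at each nearby point (Theorem~\ref{T:fd}). No uniformity is asked of the partial sums. The same assumptions give the fuzzy sum rule, with the stronger estimate $\sum_{t\in S}|f_t(x_t)-f_t(\bx)|<\eps$ (Theorem~\ref{T:sum}).
\item If $X$ is reflexive, $X^*$ has type $p$, and the terms have $p$-summable Lipschitz constants, then the sum rule holds for the upper sum with no further assumption (Theorem~\ref{T:type}).
\item The decay requirements are sharp. The exact threshold for the depths is $c_0$ if $2\le\dim X<\infty$, and $\ell_1$ in every infinite-dimensional reflexive space (Theorem~\ref{T:sharp}). In the Hilbert space $L^2[0,1]$, the exact threshold for the Lipschitz constants is $\ell_2$ (Example~\ref{E:Lp}).
\end{enumerate}

Section~\ref{S2} studies the residual set. It contains the key step, Proposition~\ref{P:key}: under the assumptions in (ii), either the depths are summable on a smaller ball, or the subgradients of the remote terms generate a whole line. Sections~\ref{S3} and~\ref{S4} contain the multiplier and sum rules, and Section~\ref{S5} the counterexamples.

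\paragraph{Notation and preliminaries.}
The open and closed unit balls of the Banach space $X$ are $\B$ and $\overline\B$, and $\B^*$ is the open unit ball of $X^*$. We write $B_r(x)$ and $\overline B_r(x)$ for other balls, $i_Y$ for the indicator function of a set $Y$, and $a^\pm:=\max\{\pm a,0\}$. The polar of a cone $Y$ is $Y^\circ:=\{x^*\mid\ang{x^*,x}\le0\text{ for all }x\in Y\}$. For nonnegative numbers $a_t$, the relation $a_t\to0$ means that $\{t\mid a_t>\eps\}$ is finite for every $\eps>0$. Our finite-dimensional results are unaffected by a change of norm, so in their proofs $X$ is Euclidean and identified with $X^*$.

The Fr\'echet subdifferential of $h$ at a point $x$ where $h$ is finite is
\[
\sd h(x):=\Big\{x^*\ \Big|\ \liminf_{0\ne u\to0}\frac{h(x+u)-h(x)-\ang{x^*,u}}{\|u\|}\ge0\Big\}.
\]
It is contained in the Clarke subdifferential $\sd^Ch(x)$ \cite{Roc}. Both sets are empty where $h$ is infinite, and both are the usual subdifferential if $h$ is convex. For either of them, the components of a subgradient of a separable sum $h_1(x_1)+\dots+h_m(x_m)$ of lower semicontinuous functions are subgradients of the $h_i$.

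Throughout, all $f_t$ are finite at $\bx$, and $\delta>0$ is such that each $f_t$ is lower semicontinuous and bounded from below on $B_\delta(\bx)$. We put
\[
g_t(x):=f_t(\bx+x)-f_t(\bx).
\]
Whenever we speak of a minimum or a subgradient of $F$ at $\bx$, the value $F(\bx)$ is understood to be finite. This is equivalent to $\sum_t|f_t(\bx)|<\infty$, and then $\usum_tg_t(x)=F(\bx+x)-F(\bx)$.

We use three standard facts; see \cite{BZ05,Mor,Roc}.

\begin{lemma}[Ekeland variational principle]\label{L:EVP}
Let $\Phi$ be lower semicontinuous and bounded from below on a complete metric space, $\Phi(z_0)<+\infty$ and $\xi>0$. Then some point $\hat z$ minimizes $\Phi+\xi d(\cdot,\hat z)$ and satisfies $\Phi(\hat z)+\xi d(\hat z,z_0)\le\Phi(z_0)$.
\end{lemma}

\begin{lemma}[Sum rules]\label{L:SR}
Let $h_1,\dots,h_m$ be finite at $z\in X$ and lower semicontinuous near $z$, and let $z^*\in\sd(h_1+\dots+h_m)(z)$.
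\begin{enumerate}
\item If all but at most one of the $h_i$ are Lipschitz near $z$, then $z^*\in\sum_i\sd^Ch_i(z)$.
\item Suppose that either $\dim X<\infty$, or $X$ is Asplund and all but at most one of the $h_i$ are Lipschitz near $z$. Then, for any $\zeta>0$, there are $z_i\in B_\zeta(z)$ with $|h_i(z_i)-h_i(z)|<\zeta$ and $z^*\in\sum_i\sd h_i(z_i)+\zeta\B^*$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Approximate mean value theorem {\cite[Theorem~3.49]{Mor}}]\label{L:MV}
Let $X$ be Asplund, $a\ne b$, and let $h$ be Lipschitz near the segment $[a,b]$. Then there are points $x_k$ converging to a point of $[a,b]$ and $x_k^*\in\sd h(x_k)$ with $\liminf_k\ang{x_k^*,b-a}\ge h(b)-h(a)$.
\end{lemma}

\section{Residual subgradients}\label{S2}

Let $0<r\le\delta$ and $S\in\FT$, possibly empty. An \emph{$r$-selection on $S$} is a family $(x_t,x_t^*)_{t\in S}$ with $x_t\in r\B$ and $x_t^*\in\sd g_t(x_t)$. Its \emph{sum} is $\sum_{t\in S}x_t^*$, and its \emph{cost} is $\sum_{t\in S}|g_t(x_t)|$.

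\begin{definition}
Let $K_r$ be the set of all $x^*\in X^*$ with the following property: for any $\eps>0$ and $S\in\FT$, some $r$-selection on a finite subset of $T\setminus S$ has cost less than $\eps$ and sum in $x^*+\eps\B^*$. The \emph{residual set} is $K:=\bigcap_{0<r\le\delta}K_r$. The same construction with Clarke subdifferentials gives a set $K^C\supset K$.
\end{definition}

Clearly $0\in K_r$. Joining selections on disjoint sets gives $K_r+K_r\subset K_r$. Hence $K_r$ contains a largest linear subspace $L_r$, and $L:=\bigcap_rL_r$ is the largest subspace in $K$. The subspaces $L_r$ increase with $r$. Thus, if $\dim X<\infty$, then $L_r=L$ for all small $r$.

For a nonempty closed convex cone $Y\subset X$, a radius $\rho\in(0,\delta)$ and a nonempty $S\in\FT$, put
\[
\Lambda_{Y,\rho}(S):=\lim_{\tau\downarrow0}\ \inf\Big\{\sum_{t\in S}g_t(x_t)\ \Big|\ x\in Y\cap\rho\overline\B,\ \ x_t\in\rho\overline\B,\ \ \|x_t-x\|\le\tau\ \ (t\in S)\Big\}.
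\]
This number is nonpositive.

\begin{definition}
The collection $\{f_t\}_{t\in T}$ is \emph{uniformly stationary at $\bx$ along $Y$} if
\begin{equation}\label{US}
\limsup_{\rho\downarrow0}\ \frac1\rho\ \limsup_{S\uparrow T}\Lambda_{Y,\rho}(S)=0.
\end{equation}
\end{definition}

The condition becomes weaker as $Y$ shrinks, and it always holds for $Y=\{0\}$.

\begin{proposition}\label{P:old}
If $\bx$ minimizes $F$ on $B_\delta(\bx)$ and the collection is uniformly or quasiuniformly lower semicontinuous on this ball, then it is uniformly stationary at $\bx$ along $X$.
\end{proposition}

\begin{proof}
For each $\rho<\delta$, inequality \eqref{ULS} holds with $\overline B_\rho(\bx)$ in place of $B_\delta(\bx)$. Since $\sum_{t\in S}f_t(\bx)\to F(\bx)$, this gives $\lim_{S\uparrow T}\Lambda_{X,\rho}(S)=0$.
\end{proof}

\begin{example}\label{E:FW}
Let $\|e\|=1$, $\bx=0$ and $f_n(x):=\|x-e/n\|-1/n$ $(n\in\N)$. Then $F=i_{\{0\}}$ and $\sum_{n\le N}f_n(e/N)=-1$, so \eqref{ULS} fails on every ball. On the other hand, $\sd f_n(e/n)$ is the closed dual unit ball and $f_n(e/n)\to0$. Hence $K=X^*$, which is the polar of $Y=\{0\}$.
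\end{example}

In this example, the narrow wells that destroy \eqref{ULS} also make $K$ large. We show that in finite dimensions this is a general phenomenon.

\begin{definition}
A point $y\in\delta\B$ is \emph{tame} if it has a neighbourhood $V\subset\delta\B$ such that
\begin{equation}\label{tame}
\sum_{t\in T}g_t^-(x)<\infty\quad\text{for every }x\in V,\qquad\text{and}\qquad\sup_Vg_t^-\to0.
\end{equation}
\end{definition}

\begin{proposition}\label{P:key}
Let $\dim X<\infty$, $0<r\le\delta$ and $L_r=\{0\}$. Then every tame point $y\in r\B$ has a neighbourhood $U$ with $\sum_{t\in T}\sup_Ug_t^-<\infty$.
\end{proposition}

Step~1 of the proof adapts the directions of divergence used in proofs of the L\'evy--Steinitz theorem (for that theorem, see \cite{KK}). The other steps amount to a weak Harnack inequality for a first-order inequality that is known only where the gradient is small. Sup-convolutions and measure estimates of contact sets are borrowed from the theory of viscosity solutions; cf.\ \cite{CC,Sav}.

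\begin{proof}
We may assume that $X\ne\{0\}$.

\emph{Step 1: directions of small subgradients.}
For a unit vector $w$ and $\eps>0$, let $m_t(w,\eps)$ be the supremum of $\|x^*\|$ over all pairs $x\in r\B$, $x^*\in\sd g_t(x)$ with
\begin{equation}\label{pairs}
0<\|x^*\|\le\eps,\qquad|g_t(x)|\le\eps\|x^*\|,\qquad\Big\|\frac{x^*}{\|x^*\|}-w\Big\|<\eps.
\end{equation}
If there are no such pairs, put $m_t(w,\eps):=0$. Let $W$ be the set of unit vectors $w$ such that $\sum_tm_t(w,\eps)=\infty$ for every $\eps>0$. It is closed, because $m_t(w',\eps/2)\le m_t(w,\eps)$ whenever $\|w'-w\|<\eps/2$.

Let $w\in W$, $s>0$, $\eps>0$ and $S\in\FT$. We can choose pairs $(x_i,x_i^*)$ as in \eqref{pairs}, for distinct indices $t_i\notin S$, with $\sum_i\|x_i^*\|=\infty$. Stop at the first $n$ for which $\sigma:=\sum_{i\le n}\|x_i^*\|\ge s$. Then $\sigma\le s+\eps$. The resulting selection has cost at most $\eps\sigma$, and its sum is within $\eps\sigma+\eps$ of $sw$. Hence $sw\in K_r$.

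By additivity, $K_r$ contains the convex cone generated by $W$. If $0$ were a convex combination of points of $W$, this cone would contain a line through $0$, contrary to $L_r=\{0\}$. So there are a unit vector $u$ and $c\in(0,1)$ with $\ang{w,u}>2c$ for all $w\in W$.

Cover the compact set $\{w\mid\|w\|=1,\ \ang{w,u}\le2c\}$ by finitely many balls $B_{\eps_j}(w_j)$ with $\sum_tm_t(w_j,\eps_j)<\infty$. Put $\theta:=\min_j\eps_j$ and $m_t:=\sum_jm_t(w_j,\eps_j)$. Then $\sum_tm_t<\infty$ and, whenever $x\in r\B$, $x^*\in\sd g_t(x)$ and $\|x^*\|\le\theta$,
\begin{equation}\label{alt}
\ang{x^*,u}\ge2c\|x^*\|\qquad\text{or}\qquad\|x^*\|\le m_t+|g_t(x)|/\theta.
\end{equation}
Indeed, if the first inequality fails, then $x^*/\|x^*\|$ lies in some $B_{\eps_j}(w_j)$. In that case either $|g_t(x)|>\theta\|x^*\|$, or \eqref{pairs} holds for $(w_j,\eps_j)$ and so $\|x^*\|\le m_t$.

\emph{Step 2: a differential inequality for Lipschitz envelopes.}
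Take $V$ as in \eqref{tame} and $\rho\in(0,\theta/2]$ with $A:=\overline B_{3\rho}(y)\subset V\cap r\B$. Put $\Omega:=B_{2\rho}(y)$ and $d_t:=\sup_Ag_t^-$. These numbers are finite and $d_t\to0$. Discarding finitely many indices, which does not affect the conclusion, we may assume that
\begin{equation}\label{small}
d_t<\theta\rho\qquad\text{and}\qquad m_t+d_t/\theta<\theta\qquad\text{for all }t.
\end{equation}
For $x\in\Omega$, define
\[
p_t(x):=\max_{z\in A}\big(g_t^-(z)-\theta\|x-z\|\big),\qquad q_t(x):=p_t(x)+\theta m_t.
\]
The maximum is attained because $g_t^-$ is upper semicontinuous. The function $p_t$ is $\theta$-Lipschitz, $g_t^-\le p_t\le d_t$, and the set $N_t:=\{x\in\Omega\mid p_t(x)>g_t^-(x)\}$ is open. We claim that, at every point $x\in\Omega$ where $p_t$ is differentiable,
\begin{equation}\label{DI}
\ang{\nabla q_t(x),v}\le\frac2\theta\,q_t(x)-c\theta\,\mathbf 1_{N_t}(x)\qquad\text{for all }v\in B_c(u),
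\end{equation}
where $\mathbf 1_{N_t}$ equals $1$ on $N_t$ and $0$ elsewhere.

If $p_t(x)=0$, then $x$ minimizes $p_t$ and $x\notin N_t$, so \eqref{DI} is clear. Let $p_t(x)>0$, let $z$ be a maximizer, and put $x^*:=-\nabla p_t(x)$. Then $g_t(z)<0$. Also $\|x-z\|<\rho$ by \eqref{small}, so $z$ is an interior point of $A$. For small $h$,
\[
p_t(x+h)\ge-g_t(z+h)-\theta\|x-z\|,
\]
with equality at $h=0$. Therefore $x^*\in\sd g_t(z)$. As $\|x^*\|\le\theta$, the alternative \eqref{alt} applies at $z$. Its first inequality implies $\ang{x^*,v}\ge c\|x^*\|$ for $v\in B_c(u)$.

If $z\ne x$, then $p_t$ increases at rate $\theta$ from $x$ towards $z$, so $\|x^*\|=\theta$. The second inequality in \eqref{alt} is then excluded by \eqref{small}, and $\ang{x^*,v}\ge c\theta$. If $z=x$, then $x\notin N_t$ and $|g_t(z)|=p_t(x)$. Since $\|v\|\le2$, either inequality in \eqref{alt} gives $\ang{x^*,v}\ge-2q_t(x)/\theta$. This proves \eqref{DI}.

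\emph{Step 3: integration along lines.}
Fix $v\in B_c(u)$. By the theorems of Rademacher and Fubini, \eqref{DI} holds almost everywhere on almost every chord of $\Omega$ parallel to $v$. Gronwall's inequality and the continuity of $q_t$ give
\[
q_t(x'+\rho v)\le e^{2\rho/\theta}q_t(x')\le3q_t(x')\qquad\text{whenever }x',\ x'+\rho v\in\Omega.
\]
The balls $U:=B_{c\rho/2}(y)$ and $G:=B_{c\rho/2}(y-\rho u)$ lie in $\Omega$, and $(x-x')/\rho\in B_c(u)$ for all $x\in U$ and $x'\in G$. With $a_t:=\sup_Ug_t^-$, we obtain
\begin{equation}\label{Har}
p_t\ge a_t/3-\theta m_t\qquad\text{on }G.
\end{equation}
Next, integrate \eqref{DI} with $v=u$ along a chord $I$ of $\Omega$ parallel to $u$. The oscillation of $q_t$ is at most $d_t$, and $I$ has length at most $4\rho$. Hence, for almost every $I$,
\[
c\theta\,\operatorname{length}(N_t\cap I)\le d_t+\frac{8\rho}\theta(d_t+\theta m_t).
\]
By Fubini's theorem, the Lebesgue measures $|N_t|$ tend to zero.

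\emph{Step 4: summation.}
Only countably many $d_t$ are nonzero. So $\sum_tg_t^-$ is a Borel function on $G$, and it is finite by \eqref{tame}. Choose $M$ such that $G_M:=\{x\in G\mid\sum_tg_t^-(x)\le M\}$ has measure at least $|G|/2$. For all but finitely many $t$, we have $|G_M\setminus N_t|\ge|G|/4$. On this set $g_t^-=p_t$, so \eqref{Har} yields
\[
\frac{|G|}4\Big(\frac{a_t}3-\theta m_t\Big)^+\le\int_{G_M}g_t^-.
\]
The right-hand sides add up to at most $M|G|$. Since $\sum_tm_t<\infty$, it follows that $\sum_ta_t<\infty$.
\end{proof}

When $L_r\ne\{0\}$, we restrict the functions to its orthogonal complement. The next lemma carries selections back to $X$.

\begin{lemma}\label{L:lift}
Let $X$ be Euclidean, $0<r\le\delta$ and $Y:=L_r^\perp$. Suppose that the collection $\{g_t|_Y\}$ on $Y$ has an $r$-selection on $S$ with sum $y^*\in Y$ and cost $\kappa$. Let $w\in L_r$, $\eps>0$, and let $S'\subset T\setminus S$ be finite. Then $\{g_t\}$ has an $r$-selection on a finite set containing $S$ and disjoint from $S'$, with cost less than $\kappa+\eps$ and sum in $y^*+w+\eps\B^*$.
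\end{lemma}

\begin{proof}
Let $(y_t,y_t^*)_{t\in S}$ be the given selection. Then $y_t^*\in\sd(g_t+i_Y)(y_t)$, and $\sd i_Y=L_r$ on $Y$. Lemma~\ref{L:SR}(ii), applied for each $t\in S$, gives a $w'\in L_r$ and an $r$-selection for $\{g_t\}$ on $S$ with cost less than $\kappa+\eps/2$ and sum in $y^*-w'+(\eps/2)\B^*$. Since $w+w'\in K_r$, we can append a selection on a set disjoint from $S\cup S'$, with cost less than $\eps/2$ and sum in $w+w'+(\eps/2)\B^*$.
\end{proof}

\begin{proposition}\label{P:sub}
Let $X$ be Euclidean, $Y:=L^\perp$, and let $r$ be so small that $L_r=L$. Then every tame point $y\in Y\cap r\B$ has a neighbourhood $U$ with $\sum_{t\in T}\sup_{U\cap Y}g_t^-<\infty$.
\end{proposition}

\begin{proof}
Let $K_r'\subset Y$ be the analogue of $K_r$ for $\{g_t|_Y\}$. Lemma~\ref{L:lift} with $w=0$ shows that $K_r'\subset K_r$. Hence every subspace in $K_r'$ lies in $L_r\cap Y=\{0\}$. The point $y$ is tame for the restricted collection, so Proposition~\ref{P:key} applies in the space $Y$.
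\end{proof}

\section{Optimality conditions}\label{S3}

We begin with the rule in general Banach spaces. Its proof follows the penalization scheme of \cite{HKL} and then cancels the normal to the cone by residual subgradients.

\begin{theorem}\label{T:main}
Let $\{f_t\}_{t\in T}$ be uniformly stationary at $\bx$ along a closed convex cone $Y$.
\begin{enumerate}
\item If $Y^\circ\subset K^C$, then, for any $\eps>0$ and $S_0\in\FT$, there are a finite $S\supset S_0$ and points $x_t\in B_\eps(\bx)$ $(t\in S)$ such that
\[
\sum_{t\in S}\big(f_t(x_t)-f_t(\bx)\big)<\eps,\qquad0\in\sum_{t\in S}\sd^Cf_t(x_t)+\eps\B^*.
\]
If $Y=X$, the first sum can be made nonpositive.
\item If $X$ is Asplund and $Y^\circ\subset K$, then the multiplier rule \eqref{MR} holds with Fr\'echet subdifferentials.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\xi:=\eps/3$. By \eqref{US}, there are $\rho\in(0,\min\{\eps,\delta\})$ and a nonempty finite $S_1\supset S_0$ with $\Lambda_{Y,\rho}(S_1)>-\xi\rho$. Give $Z:=X\times X^{S_1}$ the maximum norm. For $z=(x,(x_t)_{t\in S_1})$ and $\gamma>0$, put
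\[
\varphi(z):=i_Y(x)+\sum_{t\in S_1}g_t(x_t),\qquad\pi(z):=\gamma\max_{t\in S_1}\|x_t-x\|.
\]
On the ball $\{\|z\|\le\rho\}$, the function $\varphi$ is lower semicontinuous and bounded from below. Hence we can fix $\gamma$ so large that the infimum of $\varphi+\pi$ over this ball exceeds $-\xi\rho$.

Lemma~\ref{L:EVP} with $z_0=0$ gives a point $\hat z$ with $\varphi(\hat z)+\pi(\hat z)+\xi\|\hat z\|\le0$ which minimizes $\varphi+\psi$ over the ball, where $\psi:=\pi+\xi\|\cdot-\hat z\|$. It follows that $\varphi(\hat z)\le0$ and $\|\hat z\|<\rho$. In particular, $0\in\sd(\varphi+\psi)(\hat z)$.

The function $\psi$ is convex and Lipschitz. Lemma~\ref{L:SR} provides a point $z=(x,(x_t))$ with $\|z\|<\rho$ and $\varphi(z)<\xi$, a subgradient $z^*=(x^*,(x_t^*))$ of $\varphi$ at $z$, and a subgradient $w^*$ of $\psi$ at some point, such that $\|z^*+w^*\|<\xi$. In case (i), $z=\hat z$ and $z^*$ is a Clarke subgradient. In case (ii), $z^*$ is a Fr\'echet subgradient. Each $x_t^*$ is a subgradient of $g_t$ at $x_t$ of the same kind. The component $x^*$ is normal to the cone $Y$ at $x$, so $x^*\in Y^\circ$.

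The function $\pi$ is invariant under translation by $(h,\dots,h)$ for every $h\in X$. Hence $|\ang{w^*,(h,\dots,h)}|\le\xi\|h\|$, and therefore
\[
\Big\|x^*+\sum_{t\in S_1}x_t^*\Big\|<2\xi.
\]
By assumption, $x^*$ lies in $K^C$ in case (i) and in $K$ in case (ii). Append to $(x_t,x_t^*)_{t\in S_1}$ a $\rho$-selection of the corresponding kind on a set disjoint from $S_1$, with cost less than $\xi$ and sum in $x^*+\xi\B^*$. After translation by $\bx$, the combined family has the required properties.

If $Y=X$, then $x^*=0$ and nothing needs to be appended. In case (i), the first sum is then $\varphi(\hat z)\le0$.
\end{proof}

\begin{remark}
Since $X^\circ=\{0\}\subset K$, Proposition~\ref{P:old} and Theorem~\ref{T:main} contain both parts of \cite[Theorem~3.1]{HKL}, as well as \cite[Theorem~4.1]{HKL}. By Example~\ref{E:FW}, the new hypothesis is strictly weaker in every nonzero Banach space.
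\end{remark}

In finite dimensions the hypothesis can be verified without computing $K$. Call $y\in\delta\B$ \emph{stable} if, for every $\zeta>0$, there are a neighbourhood $V$ of $y$ and $S_1\in\FT$ such that $\sum_{t\in S}g_t\ge-\zeta$ on $V$ for all finite $S\supset S_1$. Condition \eqref{ULS} makes every point of $\delta\B$ stable. The next theorem says that stability is not needed at tame points.

\begin{theorem}\label{T:fd}
Let $\dim X<\infty$ and let $\bx$ be a local minimum of $F$. Suppose that every point near $0$ is stable or tame; this is so, in particular, if $0$ is tame. Then the collection is uniformly stationary at $\bx$ along $L^\perp$, and the multiplier rule \eqref{MR} holds with Fr\'echet subdifferentials.
\end{theorem}

\begin{proof}
Take $Y$ and $r$ as in Proposition~\ref{P:sub}. Let $\rho\in(0,r)$ be so small that $\usum_tg_t\ge0$ on $\rho\overline\B$ and each point of this ball is stable or tame. Fix $\zeta>0$.

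We claim that every $y\in Y\cap\rho\overline\B$ has a neighbourhood $V_y$ and a set $S_y\in\FT$ with
\[
\sum_{t\in S}g_t\ge-2\zeta\quad\text{on }V_y\cap Y\qquad\text{for all finite }S\supset S_y.
\]
For stable $y$ this holds by definition. For tame $y$, Proposition~\ref{P:sub} gives a neighbourhood $U$ and $S'\in\FT$ with $\sum_{t\notin S'}\sup_{U\cap Y}g_t^-<\zeta$. Since $\usum_tg_t(y)\ge0$, there is a finite $S_y\supset S'$ with $\sum_{t\in S_y}g_t(y)>-\zeta$. By lower semicontinuity, this inequality persists on a neighbourhood $V_y\subset U$ of $y$. The claim follows.

By compactness and lower semicontinuity, $\Lambda_{Y,\rho}(S)=\min_{Y\cap\rho\overline\B}\sum_{t\in S}g_t$. Taking a finite subcover of $\{V_y\}$, we get $\Lambda_{Y,\rho}(S)\ge-2\zeta$ for all sufficiently large $S$. Thus $\lim_{S\uparrow T}\Lambda_{Y,\rho}(S)=0$ for all small $\rho$, which gives \eqref{US}. As $Y^\circ=L\subset K$, Theorem~\ref{T:main}(ii) applies.
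\end{proof}

We turn to the sum rule. In \cite[Theorem~3.2]{HKL} it is proved under \emph{firm} uniform lower semicontinuity, which is stronger than \eqref{ULS}. Two-sided estimates of the function values are obtained in \cite[Remark~3.1(iv)]{HKL} under a further condition that makes the depths summable. Neither assumption is needed here.

\begin{theorem}\label{T:sum}
Let $\dim X<\infty$ and $x^*\in\sd F(\bx)$. Suppose that, for some neighbourhood $V$ of $\bx$,
\[
\sum_{t\in T}f_t^-(x)<\infty\quad\text{for every }x\in V,\qquad\text{and}\qquad f_t(\bx)-\inf_Vf_t\to0.
\]
Then, for any $\eps>0$ and $S_0\in\FT$, there are a finite $S\supset S_0$ and points $x_t\in B_\eps(\bx)$ $(t\in S)$ such that
\begin{equation}\label{SR}
\sum_{t\in S}|f_t(x_t)-f_t(\bx)|<\eps,\qquad x^*\in\sum_{t\in S}\sd f_t(x_t)+\eps\B^*.
\end{equation}
\end{theorem}

\begin{proof}
Since $\sum_t|f_t(\bx)|<\infty$, the assumptions say that $0$ is tame. Put $\zeta:=\eps/5$ and $Y:=L^\perp$, and let $P$ be the orthogonal projection onto $Y$. For each $t$, lower semicontinuity gives $\sup_{Y\cap\rho\B}g_t^-\to0$ as $\rho\downarrow0$. By Proposition~\ref{P:sub} and dominated convergence, we can choose $\rho\in(0,\min\{\zeta,\delta\})$ with
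\begin{equation}\label{rho}
L_\rho=L,\qquad\rho\|x^*\|<\zeta,\qquad\sum_{t\in T}\sup_{Y\cap\rho\B}g_t^-<\zeta.
\end{equation}

Add to $\{g_t\}$ the function $g_{t_0}(x):=\zeta\|x\|-\ang{x^*,x}$, where $t_0\notin T$. This changes neither $K$ nor the set of tame points, and $0$ is a local minimum of the new upper sum. By Theorem~\ref{T:fd}, the new collection is uniformly stationary at $0$ along $Y$. The same is then true of its restriction to $Y$.

Apply Theorem~\ref{T:main}(ii) in the space $Y$, with the whole of $Y$ as the cone. We obtain a set $S_1\in\FT$ containing $S_0$, points $y_t\in Y\cap\rho\B$ and subgradients $y_t^*\in\sd(g_t|_Y)(y_t)$ with
\[
\sum_{t\in S_1\cup\{t_0\}}g_t(y_t)<\zeta,\qquad\Big\|\sum_{t\in S_1\cup\{t_0\}}y_t^*\Big\|<\zeta.
\]
Here $g_{t_0}(y_{t_0})>-\zeta$ and $\|y_{t_0}^*+Px^*\|\le\zeta$. Using $|a|=a+2a^-$ and \eqref{rho}, we get
\[
\sum_{t\in S_1}|g_t(y_t)|<4\zeta,\qquad\Big\|\sum_{t\in S_1}y_t^*-Px^*\Big\|<2\zeta.
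\]
Lemma~\ref{L:lift} with $w:=x^*-Px^*\in L_\rho$ now gives a $\rho$-selection on some $S\supset S_1$ with cost less than $5\zeta$ and sum in $x^*+3\zeta\B^*$.
\end{proof}

\begin{corollary}\label{C:equi}
Let $\dim X<\infty$. Suppose that, after finitely many terms are removed, the remaining $f_t$ are real-valued and equicontinuous on $B_\delta(\bx)$, and their series converges absolutely at each point of this ball. Then the sum rule \eqref{SR} holds for every $x^*\in\sd F(\bx)$.
\end{corollary}

\begin{proof}
The remaining functions $g_t$ are equicontinuous and tend to zero pointwise. Hence they tend to zero uniformly on $(\delta/2)\overline\B$, and Theorem~\ref{T:sum} applies.
\end{proof}

Equicontinuity is required of the terms only; a common Lipschitz constant is enough. The next example shows that the partial sums may then behave so badly that even \eqref{US} fails for $Y=X$.

\begin{example}\label{E:smooth}
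Let $X=\R$ and $\bx=0$. Take $\psi,\phi\in C_c^\infty(\R)$ with $|\psi|\le1$, $\psi(0)=0$, $\psi'(0)=1$, $\operatorname{supp}\phi\subset(1,2)$ and $\phi(3/2)=1$. Put $H_{-1}:=0$ and
\[
H_k(x):=2^{-k}\psi(2^kx)-2^k\phi(2^kx)\qquad(k\ge0).
\]
The collection is made of groups $k=0,1,\dots$. Group $k$ consists of $n_k$ copies of $(H_k-H_{k-1})/n_k$, with $n_k$ so large that this function is $1$-Lipschitz. At each point only finitely many terms are nonzero, and $F\equiv0$. So Corollary~\ref{C:equi} applies.

Let $S$ contain groups $0,\dots,N$, and let $\lambda_k$ be the proportion of group $k$ lying in $S$. Then $\sum_{t\in S}f_t=\sum_{k\ge N}(\lambda_k-\lambda_{k+1})H_k$. The coefficients add up to $1$, so $\lambda_k-\lambda_{k+1}\ge2^{N-1-k}$ for some $k\ge N$. At $x=3\cdot2^{-k-1}$ the partial sum is at most $2-2^{N-1}$. Thus $\lim_{S\uparrow T}\Lambda_{X,\rho}(S)=-\infty$ for every $\rho$. Note also that $\sum_{t\in S}f_t'(0)=1$, so the rule cannot be satisfied by taking all $x_t=\bx$.
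\end{example}

\section{Lipschitz terms in infinite dimensions}\label{S4}

Let $1<p\le2$. If $X^*$ has type $p$, then there is a constant $M$ such that
\begin{equation}\label{type}
\E\Big\|\sum_iZ_i\Big\|^p\le M\sum_i\E\|Z_i\|^p
\end{equation}
for every finite family of independent, finitely valued, mean zero random vectors in $X^*$ \cite[Proposition~9.11]{LT}. One can take $p=2$ if $X$ is a Hilbert space, and $p=\min\{2,q/(q-1)\}$ if $X=L^q$ with $1<q<\infty$.

In this setting we convexify the subgradients of the remote terms, and then undo the convexification by a random choice. The last step is Cassels' probabilistic approach to the Shapley--Folkman--Starr theorem \cite{Cas}.

\begin{theorem}\label{T:type}
Let $X$ be reflexive and let $X^*$ have type $p$. Suppose that each $f_t$ is $\ell_t$-Lipschitz on $B_\delta(\bx)$, with $\sum_{t\in T}\ell_t^p<\infty$. Then the sum rule \eqref{SR} holds for every $x^*\in\sd F(\bx)$. In particular, the multiplier rule \eqref{MR} holds if $\bx$ is a local minimum of $F$.
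\end{theorem}

\begin{proof}
Fix $\eps>0$ and $S_0\in\FT$, and put $\zeta:=\eps/4$. Choose a finite $S_1\supset S_0$ with $M\sum_{t\notin S_1}(2\ell_t)^p<\zeta^p$, and set
\[
h(x):=\sum_{t\in S_1}g_t(x)-\ang{x^*,x}+\zeta\|x\|.
\]
Since $x^*\in\sd F(\bx)$ and $h$ is continuous at $0$, there is $\rho\in(0,\min\{\eps,\delta\})$ such that
\begin{equation}\label{hplus}
h+\sum_{t\notin S_1}g_t^+\ge0\qquad\text{and}\qquad h>-\zeta\qquad\text{on }\rho\B.
\end{equation}

By a \emph{plan} we mean a finite set $D\subset T\setminus S_1$ together with nonnegative, finitely supported measures $\mu_t$ $(t\in D)$ of mass at most $1$ on $\{(z,z^*)\mid z\in\rho\B,\ z^*\in\sd g_t(z)\}$. Its mean is $\sum_t\int z^*\,d\mu_t$, and its cost is $\sum_t\int|g_t(z)|\,d\mu_t$. The set $Q$ of means of plans with cost less than $\zeta$ is convex and contains $0$. Let $\sigma_Q(x):=\sup_{q\in Q}\ang{q,x}$. We claim that
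\begin{equation}\label{hQ}
h+\sigma_Q\ge0\qquad\text{on }\rho\B.
\end{equation}

It suffices to consider $x\in\rho\B$ with $h(x)<0$. Let $0<b<-h(x)$ and $b/\zeta<\theta<1$. By \eqref{hplus}, there are a finite $D\subset T\setminus S_1$ and $\lambda\in(0,1]$ with $g_t(x)>0$ for $t\in D$ and $\lambda\sum_{t\in D}g_t(x)=b$. For $t\in D$, continuity gives $0\le\alpha<\beta\le1$ such that $g_t(\alpha x)=0$, $g_t(\beta x)=g_t(x)$, and $0\le g_t\le g_t(x)$ on $[\alpha x,\beta x]$. Lemma~\ref{L:MV} on this segment gives $z_t\in\rho\B$ and $z_t^*\in\sd g_t(z_t)$ with
\[
|g_t(z_t)|<g_t(x)/\theta,\qquad(\beta-\alpha)\ang{z_t^*,x}>\theta g_t(x).
\]
In particular, $\ang{z_t^*,x}>\theta g_t(x)$. The plan that puts mass $\lambda$ at each $(z_t,z_t^*)$ has cost less than $b/\theta<\zeta$. Hence $\sigma_Q(x)\ge\theta b$. Letting $\theta\uparrow1$ and then $b\uparrow-h(x)$, we obtain \eqref{hQ}.

Thus $0$ is a local minimum of $h+\sigma_Q$. Every subgradient of $\sigma_Q$ lies in the weak$^*$ closure of $Q$, which is its norm closure because $X$ is reflexive. Lemma~\ref{L:SR}(ii) therefore gives a $\rho$-selection $(x_t,x_t^*)_{t\in S_1}$ of cost less than $\zeta$ and a $q\in Q$ with
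\[
\Big\|\sum_{t\in S_1}x_t^*+q-x^*\Big\|<2\zeta.
\]

Take a plan $(\mu_t)_{t\in D}$ with mean $q$ and cost less than $\zeta$. Independently for each $t\in D$, draw a pair $(z,z^*)$ according to $\mu_t$, and omit $t$ with the remaining probability. Put $(V_t,Z_t):=(|g_t(z)|,z^*)$ in the first case and $(V_t,Z_t):=(0,0)$ in the second. Since $\|Z_t-\E Z_t\|\le2\ell_t$, inequality \eqref{type} gives $\E\|\sum_tZ_t-q\|<\zeta$. Also $\E\sum_tV_t<\zeta$. So, for some outcome,
\[
\Big\|\sum_{t\in D}Z_t-q\Big\|+\sum_{t\in D}V_t<2\zeta.
\]
Append the pairs drawn in this outcome to the selection on $S_1$. The result has cost less than $3\zeta$ and sum in $x^*+4\zeta\B^*$.
\end{proof}

The theorem assumes no convergence of the series away from $\bx$. For instance, it covers $f_n(x)=(-1)^nx/n$ on $\R$, for which $F=i_{\{0\}}$ and the right-hand side of \eqref{ULS} is $-\infty$.

\section{Sharpness of the assumptions}\label{S5}

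In this section $T=\N$ and $\bx=0$. All functions in the examples are convex, so the examples apply to both Fr\'echet and Clarke subdifferentials.

\begin{example}\label{E:plane}
On the Euclidean plane, let
\[
f_n(u_1,u_2):=\max\{4^nu_1,\ -4^nu_1-2,\ u_2\}.
\]
Then $f_n(0)=0$ and $f_n\ge-1$ on $\B$. If $u_1\ne0$, then $f_n(u_1,u_2)\to+\infty$, while $f_n(0,u_2)=u_2^+$. So at each point only finitely many terms are negative, and $F\ge0=F(0)$.

The first two affine pieces agree only where both equal $-1$, so they are never both active in $\B$. Hence every subgradient of $f_n$ at a point of $\B$ has the form $(\pm(1-\mu_n)4^n,\mu_n)$ with $\mu_n\in[0,1]$. Consider a sum of such vectors over a finite set $S$ with largest element $N$. Either its second coordinate is at least $1/2$, or $\mu_N<1/2$. In the latter case its first coordinate has modulus at least $4^N/2-\sum_{n<N}4^n\ge4^N/6>1/2$. Thus \eqref{MR} fails for $\eps=1/2$ and every nonempty $S_0$.
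\end{example}

\begin{remark}\label{R:series}
A variant shows that finite subsums are natural in Theorem~\ref{T:sum}. Let $f_n(u_1,u_2):=\max\{u_1,\ -u_1-2/n,\ (u_2-1/2)/n\}$. On $\frac12\B$ we have $f_n>-1/n$, and $F$ is the indicator function of $\{u_1=0\}$. At each point of this ball only finitely many terms are negative, so the theorem applies. The subgradients of $f_n$ on the ball are of the form $(\pm(1-\mu),\mu/n)$ with $\mu\in[0,1]$, and have norm at least $1/(2n)$. No choice of them forms an absolutely convergent series, in contrast with the setting of \cite{CHP}.
\end{remark}

In infinite dimensions, no decay of the depths short of summability is sufficient.

\begin{proposition}\label{P:inf}
Let $\dim X=\infty$, $\eta_n\in[0,1]$ and $\sum_n\eta_n=\infty$. There are weakly lower semicontinuous sublinear functions $f_n\ge-\eta_n\|\cdot\|$ and a number $c>0$ such that:
\begin{enumerate}
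\item $\sum_nf_n^-(x)\le2\|x\|$ and $F(x)\ge0=F(0)$ for all $x\in X$;
\item if $S$ is finite, $\sum_{n\in S}\eta_n\ge1$, and $x_n^*\in\sd f_n(x_n)$ for arbitrary points $x_n\in X$, then $\|\sum_{n\in S}x_n^*\|\ge c$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\eta(D):=\sum_{s\in D}\eta_s$. Let $\Gamma$ be the countable set of pairs $\gamma=(n_\gamma,D_\gamma)$, where $n_\gamma\in\N$ and $D_\gamma$ is a finite set of integers greater than $n_\gamma$ with $\eta(D_\gamma)\ge1$. Choose $\beta_\gamma>0$ with $\sum_\gamma\beta_\gamma|D_\gamma|\le1/2$, where $|D_\gamma|$ is the cardinality.

Take a biorthogonal system in $X\times X^*$ consisting of a pair $(e_0,e_0^*)$ and pairs $(e_{\gamma,s},e_{\gamma,s}^*)$ for $\gamma\in\Gamma$, $s\in D_\gamma$. Rescaling the pairs, we may assume that $\|e_0^*\|=1$ and $\sum_{\gamma,s}2\|e_{\gamma,s}\|/\beta_\gamma\le1$. Put $a_\gamma^*:=-\beta_\gamma\sum_{s\in D_\gamma}e_{\gamma,s}^*$. Let $f_n$ be the pointwise supremum of the functionals
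\[
\eta_ne_0^*,\qquad e_{\gamma,n}^*\quad(n\in D_\gamma),\qquad a_\gamma^*\quad(n_\gamma=n).
\]

(i) If no $f_n(x)$ is negative, there is nothing to prove. Otherwise, let $n$ be the first index with $b:=-f_n(x)>0$. For each $\gamma$ with $n_\gamma=n$ we have $\ang{a_\gamma^*,x}\le-b$. So some $s\in D_\gamma$ satisfies
\[
f_s(x)\ge\ang{e_{\gamma,s}^*,x}\ge\frac b{\beta_\gamma|D_\gamma|}\ge b.
\]
Thus $J:=\{s>n\mid f_s(x)<b\}$ has no finite subset $D$ with $\eta(D)\ge1$, and hence $\eta(J)\le1$. It follows that $\sum_sf_s^-(x)\le(\eta_n+\eta(J))\|x\|\le2\|x\|$. It also follows that $f_s(x)\ge b$ for infinitely many $s$, so $F(x)=+\infty$.

(ii) Let $R$ be the shortest final segment of $S$ with $\eta(R)\ge1$. If $n_\gamma\in R$, then $D_\gamma\cap S\subset R\setminus\{\min R\}$. Hence $\eta(D_\gamma\cap S)<1$, and we can pick $s_\gamma\in D_\gamma\setminus S$. Put $\xi_{\gamma,s}:=2/\beta_\gamma$ if $n_\gamma\in R$ and $s=s_\gamma$, and $\xi_{\gamma,s}:=-1$ otherwise. The vector
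\[
u:=-e_0+\sum_{\gamma,s}\xi_{\gamma,s}e_{\gamma,s}
\]
has norm at most $\|e_0\|+1$. For $n\in S\cap D_\gamma$ we have $\ang{e_{\gamma,n}^*,u}=-1$. Further, $\ang{a_\gamma^*,u}\le-2+\beta_\gamma|D_\gamma|\le-1$ if $n_\gamma\in R$, and $\ang{a_\gamma^*,u}=\beta_\gamma|D_\gamma|$ otherwise. Consequently,
\[
f_n(u)\le-\eta_n\quad(n\in R),\qquad f_n(u)\le\sum_{\gamma:\,n_\gamma=n}\beta_\gamma|D_\gamma|\quad(n\in S\setminus R).
\]
Every subgradient of a sublinear function is a minorant of that function. So
\[
\Big\langle\sum_{n\in S}x_n^*,u\Big\rangle\le\sum_{n\in S}f_n(u)\le-\frac12,
\]
and $c:=1/(2\|e_0\|+2)$ works.
\end{proof}

Call a sequence $(\eta_n)$ of nonnegative numbers \emph{admissible} for $X$ if the multiplier rule \eqref{MR} holds at $0$ for all weakly lower semicontinuous functions $f_n$ that vanish at $0$ and satisfy
\[
f_n(x)\ge-\eta_n,\qquad\sum_nf_n^-(x)<\infty,\qquad\sum_nf_n(x)\ge0\qquad(x\in\B).
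\]

\begin{theorem}\label{T:sharp}
\begin{enumerate}
\item If $2\le\dim X<\infty$, then $(\eta_n)$ is admissible if and only if $\eta_n\to0$.
\item If $X$ is reflexive and infinite-dimensional, then $(\eta_n)$ is admissible if and only if $\sum_n\eta_n<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Sufficiency follows from Theorem~\ref{T:fd}. Conversely, suppose that $\eta_n\ge\kappa>0$ for infinitely many $n$. Let $A\colon X\to\R^2$ be a linear surjection of norm $1$. Assign to these indices the functions $\kappa f_k\circ A$, with $f_k$ from Example~\ref{E:plane}, and assign the zero function to the other indices. Since $A^*$ is bounded below, the rule fails.

(ii) Necessity follows from Proposition~\ref{P:inf}, applied to $\min\{\eta_n,1\}$. Sufficiency is essentially known; cf.\ \cite[Proposition~2.2]{HKL2}. Indeed, for $\rho<1$, weak compactness gives $\Lambda_{X,\rho}(S)=\min_{\rho\overline\B}\sum_{n\in S}f_n$. Since $\sum_n\sup_\B f_n^-<\infty$, the covering argument in the proof of Theorem~\ref{T:fd} works with $Y=X$ and weak neighbourhoods. It shows that these minima tend to $0$, so Theorem~\ref{T:main}(ii) applies.
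\end{proof}

Finally, the summability condition in Theorem~\ref{T:type} cannot be relaxed. The use of integer-valued functions below is Marcinkiewicz's device from the theory of rearrangements of series; see \cite{KK}.

\begin{example}\label{E:Lp}
Let $X=L^q[0,1]$ with $2\le q<\infty$, so that $X^*=L^p[0,1]$ has type $p=q/(q-1)$. Suppose that $\ell_n\ge0$ and $\sum_n\ell_n^p=\infty$. Split $\N$ into finite groups, on each of which $\sum\ell_n^p\ge1$. Assign to each group a dyadic interval $I$ and a sign $\sigma$, using every such pair infinitely often. Partition $I$ into intervals $I_n$ of length at most $\ell_n^p$, possibly empty, where $n$ runs over the group. Put $f_n(x):=\sigma\int_{I_n}x$.

Each $f_n$ is $\ell_n$-Lipschitz. If $x\ne0$, then $\sigma\int_Ix>0$ for some pair $(I,\sigma)$, so $\sum_nf_n^+(x)=\infty$. Hence $F=i_{\{0\}}$ and $\sd F(0)=X^*$. All finite sums of subgradients of the terms are integer-valued functions. Their distance from the constant function $1/2$ is at least $1/2$, so \eqref{SR} fails.
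\end{example}

\section{Conclusions}

The multiplier rule for an infinite sum needs a uniformity condition only in those directions in which the remote terms cannot correct a sum of subgradients. In finite dimensions this condition follows from pointwise summability of the negative parts, as soon as the depths of the terms tend to zero. In infinite-dimensional reflexive spaces, no assumption on the depths weaker than summability is enough. In Hilbert spaces, however, square summable Lipschitz constants suffice.

Two questions remain open. We do not know whether the pointwise summability of the negative parts can be omitted from Theorem~\ref{T:sum}. We also do not know whether Corollary~\ref{C:equi} extends to Hilbert spaces when all the terms have a common Lipschitz constant.

\begin{thebibliography}{99}
\small
\bibitem{BI} Borwein, J.M., Ioffe, A.D.: Proximal analysis in smooth spaces. Set-Valued Anal. 4, 1--24 (1996)
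\bibitem{BZ96} Borwein, J.M., Zhu, Q.J.: Viscosity solutions and viscosity subderivatives in smooth Banach spaces with applications to metric regularity. SIAM J. Control Optim. 34, 1568--1591 (1996)
\bibitem{BZ05} Borwein, J.M., Zhu, Q.J.: Techniques of Variational Analysis. Springer, New York (2005)
\bibitem{CC} Caffarelli, L.A., Cabr\'e, X.: Fully Nonlinear Elliptic Equations. Amer. Math. Soc., Providence (1995)
\bibitem{Cas} Cassels, J.W.S.: Measures of the non-convexity of sets and the Shapley--Folkman--Starr theorem. Math. Proc. Cambridge Philos. Soc. 78, 433--436 (1975)
\bibitem{CHP} Correa, R., Hantoute, A., P\'erez-Aros, P.: Sequential and exact formulae for the subdifferential of nonconvex integral functionals. arXiv:1803.05521 (2018)
\bibitem{FKM} Fabian, M., Kruger, A.Y., Mehlitz, P.: Fuzzy multiplier, sum and intersection rules in non-Lipschitzian settings: decoupling approach revisited. J. Math. Anal. Appl. 532, 127985 (2024)
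\bibitem{HKL} Hantoute, A., Kruger, A.Y., L\'opez, M.A.: Optimality conditions and subdifferential calculus for infinite sums of functions. arXiv:2409.00573 (2024)
\bibitem{HKL2} Hantoute, A., Kruger, A.Y., L\'opez, M.A.: Strong duality in infinite convex optimization. arXiv:2507.04217 (2025)
\bibitem{KK} Kadets, M.I., Kadets, V.M.: Series in Banach Spaces: Conditional and Unconditional Convergence. Birkh\"auser, Basel (1997)
\bibitem{Las} Lassonde, M.: First-order rules for nonsmooth constrained optimization. Nonlinear Anal. 44, 1031--1056 (2001)
\bibitem{LT} Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
\bibitem{LN} Li, G., Ng, K.F.: On extension of Fenchel duality and its application. SIAM J. Optim. 19, 1489--1509 (2008)
\bibitem{Mor} Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)
\bibitem{Roc} Rockafellar, R.T.: Directionally Lipschitzian functions and subdifferential calculus. Proc. London Math. Soc. 39, 331--355 (1979)
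\bibitem{Sav} Savin, O.: Small perturbation solutions for elliptic equations. Comm. Partial Differential Equations 32, 557--578 (2007)
\bibitem{VZ} Vall\'ee, C., Z\u alinescu, C.: Series of convex functions: subdifferential, conjugate and applications to entropy minimization. arXiv:1506.01216 (2015)
\end{thebibliography}

\end{document}
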